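# Optimal BDDC Scalings for the Cardiac EMI Model and the Effective Conductivity of Periodic Tissue

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the condition number of a BDDC preconditioner for the three-dimensional EMI model can be made by the choice of the scaling, once the primal constraints are fixed. For periodic polyhedral tissue with fixed physical parameters, the answer is the largest ratio $\Lambda$ between the effective conductivity of the tissue and that of its partially assembled counterpart. As the number of cells grows, no scaling of bounded range gets below $\Lambda$. Under periodic boundary conditions, a scaling with a range of $R$ periods achieves $\max\{\Lambda,1+C/R^2\}$. If the extracellular space is one substructure, $C$ is independent of the mesh size and of the number of cells. In that case, with vertex and edge constraints and implicit gap junction currents, $\Lambda$ converges under mesh refinement to $1+\lambda_{\max}(D_{\rm ext}^{-1}D_{\rm int})+O(C_m/\tau)$, where $D_{\rm int}$ and $D_{\rm ext}$ are the Bidomain tensors. With vertex and edge constraints, the best scaling that leaves the primal values unchanged has a condition number of exact order $(H/h)/\log(H/h)$. This rules out a polylogarithmic bound stated in the literature.

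## 1 Introduction

The purpose of this work is to find the best possible scaling in Balancing Domain Decomposition by Constraints (BDDC) preconditioners for the Extracellular, Membrane and Intracellular (EMI) model of cardiac tissue. Göbel et al. [1] construct such preconditioners in three dimensions with two primal spaces: vertex values and edge averages (VE), or these together with face averages (VEF). They analyze $\rho$-scaling and leave other scalings for future work. On their repetitive test tissue, the condition number for the cheaper space VE grows almost linearly in $H/h$. How much of such a loss belongs to the primal space, and how much could another scaling recover?

BDDC is due to Dohrmann [3]. Its EMI version was introduced in two dimensions in [2], with duplicated traces as in Dryja, Galvis and Sarkis [4]. Overlapping Schwarz methods for the model are studied in [5], and BDDC for a mixed discretization in [6]. The convergence of BDDC is governed by the norm of its averaging operator [7], and scalings acting on individual faces and edges, including deluxe scaling, are treated systematically in [8]. Sharpness of the classical bound for a fixed scaling is shown in [9]. The closest work is that of Brown, He and MacLachlan [10], who use local Fourier analysis to compute condition numbers of particular BDDC variants for the Laplacian, with and without smoothing. We know of no earlier determination of the optimum over all local scalings, even for the Laplacian.

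We answer the question for two classes of scalings, on tissue built from one polyhedral period and with all physical parameters fixed. The extracellular space is one substructure unless stated otherwise.

- For scalings that preserve the primal values, the optimum is a ratio of two coarse energies. It is bounded for VEF and of order $(H/h)/\log(H/h)$ for VE (Theorem 1). The polylogarithmic bound stated in [1] for VE therefore fails for every such scaling.
- For arbitrary scalings of bounded range, the optimum on large tissues with periodic boundary conditions is exactly a ratio $\Lambda$ of two homogenized tensors (Theorem 2). The lower bound does not depend on the boundary conditions.
- For VE, $\Lambda$ stays bounded under refinement, and its limit can be expressed through the Bidomain tensors up to $O(C_m/\tau)$ (Theorem 3). If the extracellular space is subdivided and the meshes match, $\Lambda$ is of order $\log(H/h)$ instead (Theorem 4).

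Several ingredients come from elsewhere. It is a familiar principle in multigrid that smoothing cannot repair a coarse operator with the wrong long-wave behavior [11]. We use Bloch waves as in [12], localize projections by Schwarz iterations as in [13], and use the smoothing polynomial studied in [14].

Section 2 describes the model. Section 3 introduces the spaces, the scalings and the technical tools. Section 4 proves the optimal bounds, and Section 5 evaluates $\Lambda$.

## 2 The EMI model

### 2.1 The Tissue

We take the period $H$ as the unit of length. The unit cube is divided into connected Lipschitz polyhedra: finitely many myocytes and one extracellular piece $\omega$. Translation by $m\in\mathbb Z^3$ gives the cubes $Y_m$, the myocytes $\Omega_i$, $i\ge1$, and the extracellular space $\Omega_0$, which consists of the pieces $\omega+m$. For lattice vectors, $|m|$ is the maximum norm.

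Two compartments share a *face* $F_{ij}$ if their common boundary has positive area. The faces $F_{i0}$ are membranes and the others are gap junctions. *Edges* are the polygonal curves along which at least three substructures meet, and *vertices* are their end points. We assume:

- **(A1)** $\Omega_0$ is Lipschitz, and $\omega$ shares a surface of positive area with each of its six neighbors.
- **(A2)** Every myocyte shares a surface of positive area with the extracellular piece of its cube.
- **(A3)** The closure of every face contains an edge.

The repetitive geometry of [1] is of this type. As in the theory of [1], $\Omega_0$ is a single substructure, except in Section 5.3. A *periodic tissue* consists of $n^3$ cubes with periodic boundary conditions, where $n$ exceeds a fixed constant.

### 2.2 Space and Time Discretization

With periodic conductivities $\sigma_i>0$, membrane capacitance $C_m>0$ and jumps $[u]_{ij}=u_i-u_j$, the potentials satisfy
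$$-\operatorname{div}(\sigma_i\nabla u_i)=0\ \text{ in }\Omega_i,\qquad -\sigma_i\partial_{n_i}u_i=C_m\partial_t[u]_{ij}+I_{ij}\ \text{ on }F_{ij}.$$
Here $I_{ij}$ is an ionic current on membranes and equals $[u]_{ij}/R_g$ on gap junctions.

Let $V_i$ be the continuous piecewise linear functions on $\Omega_i$, and let $V=\prod_iV_i$. The meshes are periodic, shape regular and quasi-uniform, of sufficiently small size $h$. They resolve all pieces, faces and edges, but need not match across faces. A time step of length $\tau$ leads to a system $Ku=f$ with the energy
$$d(u)=\sum_i\tau\sigma_i|u_i|_{H^1(\Omega_i)}^2+\frac12\sum_{(i,j)}c_{ij}\|[u]_{ij}\|_{L^2(F_{ij})}^2,\qquad c_{ij}=C_m+\tau g_{ij},$$
where $(i,j)$ runs over ordered pairs sharing a face. The scheme of [1] has $g_{ij}=0$. We also allow $g_{ij}=1/R_g$ on gap junctions, which treats these currents implicitly. The associated bilinear form is $d(u,v)$.

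We put $L=1+\log(H/h)$. The constants in $\lesssim$, $\sim$ and $O(\cdot)$, and those called $c$ or $C$, may depend on the geometry of the cube, the mesh regularity and the physical parameters, including $\tau$. They do not depend on $h$, $n$ or the range $R$ defined below.

## 3 BDDC and Function Spaces

### 3.1 Function Spaces

Substructure $i$ holds $u_i$ and, on each face $F_{ij}$, a copy of the trace of $u_j$. We write this copy as $u_j+z_{ij}$. The primal constraints of [1] then read $z_{ij}\in Z_{ij}$, where $Z_{ij}$ consists of the traces of $V_j$ on $\overline F_{ij}$ that

- vanish at its vertices and have mean zero on its edges (VE), or
- in addition have mean zero on $F_{ij}$ (VEF).

The partially assembled space is thus $\widetilde W=V\times\prod Z_{ij}$, and $V$ is the subspace $z=0$. The sum of the substructure energies extends $d$ to $w=(u,z)\in\widetilde W$:
$$d(w)=\sum_i\tau\sigma_i|u_i|_{H^1(\Omega_i)}^2+\frac12\sum_{(i,j)}c_{ij}\|[u]_{ij}-z_{ij}\|_{L^2(F_{ij})}^2 .$$
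By (A1)–(A3), its null space consists of the constants. Inverses, adjoints and operator norms are taken with respect to $d$, modulo constants.

We assign each face to an adjacent cube in a periodic way. This gives $d=\sum_md_m$, where $d_m$ is the share of $Y_m$.

### 3.2 Scaling Operators and the BDDC Preconditioner

Let $V_I\subset V$ be the functions that vanish on all substructure interfaces.

**Definition 1.** A *scaling* is a linear projection $E$ of $\widetilde W$ onto $V$ such that $w-Ew$ is discrete harmonic, that is, $d$-orthogonal to $V_I$.

- It is *primal-preserving* if $\Pi Ew=\Pi w$, where $\Pi w$ is the vector of primal values of $w$.
- It has *range* $R$ if the interface values of $Ew$ in each cube $\overline Y_m$ depend only on the nodal values of $w$ in the cubes $\overline Y_k$ with $|k-m|\le R$.

The $\rho$-, stiffness and deluxe scalings have bounded range. Applied to the dual variables only, as in the construction of [1], they are also primal-preserving.

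If $\widetilde K$ is the matrix of $d$ on $\widetilde W$, the BDDC preconditioner including its interior solves is $M^{-1}=E\widetilde K^{-1}E^T$; see [16]. We write $\kappa(E)=\kappa(M^{-1}K)$. The next lemma collects standard facts [7].

**Lemma 1.** For every scaling, $\kappa(E)=\|E\|^2$. For every projection $E'$ onto $V$ there is a scaling $E$ with the same interface values and $\|E\|\le\|E'\|$.

*Proof.* Let $E_\perp$ be the orthogonal projection onto $V$. For any projection $E$ onto $V$, the operator $G=E-E_\perp$ vanishes on $V$, so
$$EE^*=I+GG^*.\tag{1}$$
For a scaling, $M^{-1}K=EE^*$ and $G^*$ vanishes on $V_I$. The extreme eigenvalues are therefore $1$ and $\|E\|^2$.

For the second claim, let $P_I$ be the orthogonal projection onto $V_I$ and put $E=E'+P_I(I-E')$. Then $G=(I-P_I)G'$, and (1) applies. ∎

A nontrivial projection and its complement have the same norm, so $\kappa(E)$ is also the squared norm of the jump operator $P_D=I-E$. It equals the largest eigenvalue of the preconditioned interface operator, whose smallest eigenvalue is at least one. Our upper bounds therefore also hold for the interface condition number. Except in Remark 2, the lower bounds refer to $\kappa(E)$.

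### 3.3 Effective Conductivities

Fix a small disc $F_*$ in a membrane, inside the open cube $Y_0$ and away from the edges. Let $\alpha_m(w)$ be the mean of $u_0$ over $F_*+m$, and put
$$\|w\|_m^2=d_m(w)+|\alpha_m(w)|^2 .$$
A function on the infinite tissue has *slope* $\xi\in\mathbb R^3$ if $w(\cdot+m)=w+\xi\cdot m$ for all $m$.

**Definition 2.** The symmetric $3\times3$ matrices $A$ and $\widetilde A$ are given by
$$\xi^TA\xi=\min\{d_0(v):v\in V\text{ has slope }\xi\},\qquad \xi^T\widetilde A\xi=\min\{d_0(w):w\in\widetilde W\text{ has slope }\xi\}.$$
The minimizers with $\alpha_0=0$ are the *correctors* $\chi_\xi$ and $\widetilde\chi_\xi$. We set
$$\Lambda=\lambda_{\max}(\widetilde A^{-1}A)\ge1 .$$

Thus $A/\tau$ is the effective conductivity of the tissue, and $\widetilde A/\tau$ is that of the tissue held together only by the primal constraints. Computing $\Lambda$ takes six linear solves on one cube.

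### 3.4 Technical Tools

"Near $Y_m$" means within a fixed number of cubes of $Y_m$. We write $d_{[m]}$ and $\|\cdot\|_{[m]}^2$ for the sums of $d_k$ and $\|\cdot\|_k^2$ over these cubes. The number may change between estimates, but it never depends on $h$, $n$ or $R$.

We use the edge inequality [15, Section 4.6]. If $v$ is a finite element function on a myocyte or an extracellular piece $\mathcal O$, and $\mathcal E$ and $F$ are an edge and a face on its boundary, then the means of $v$ satisfy
$$|\overline v_{\mathcal E}-\overline v_F|^2\lesssim L\,|v|_{H^1(\mathcal O)}^2.\tag{2}$$

We also need the usual logarithmic cutoff. Let $r(x)$ be the distance to the union of the edges, and let
$$\varphi(x)=\max\Big\{0,\ 1-\frac{\log\max\{1,r(x)/h\}}{\log(1/h)}\Big\}.$$
Then $\varphi=1$ on all edges, $\varphi\lesssim L^{-1}|\log r|$ and $|\nabla\varphi|\lesssim L^{-1}(h+r)^{-1}$. Let $I^h$ be the nodal interpolant. Integration in cylindrical coordinates gives, for any fixed smooth $\zeta$,
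$$\|I^h(\zeta\varphi)\|_{H^1(\mathcal O)}^2\lesssim 1/L.\tag{3}$$

Let $Q_{ij}$ be the orthogonal projection of $L^2(F_{ij})$ onto $Z_{ij}^\perp$. For given $u$, the energy $d(u,z)$ is minimized by
$$\iota u=\big(u,\{(I-Q_{ij})[u]_{ij}\}\big),$$
whose face terms are $\frac12c_{ij}\|Q_{ij}[u]_{ij}\|^2$.

**Lemma 2.** Let $q=h$ for VE and $q=1$ for VEF. Then $\|Q_{ij}1\|^2\sim q$ on every face. If $w=(u,z)$, $\Omega_i\subset Y_m$ and $j_i$ is the mean of $[u]_{i0}$ over $F_{i0}$, then $q|j_i|^2\lesssim d_{[m]}(w)$.

*Proof.* For VEF, $Q_{ij}1=1$. For VE, the function with nodal values $0$ on the edges and $1$ elsewhere lies in $Z_{ij}$, and it differs from $1$ on a set of area $O(h)$. Conversely, if $z\in Z_{ij}$, then $1-z$ has mean one on an edge $\mathcal E$. The discrete trace inequality gives
$$1\lesssim\|1-z\|_{L^2(\mathcal E)}^2\lesssim h^{-1}\|1-z\|^2_{L^2(F_{ij})}.$$
Finally, $|j_i|\,\|Q_{i0}1\|\le\|[u]_{i0}-z_{i0}\|+\|[u]_{i0}-j_i\|$. The trace and Poincaré inequalities bound the last term by $Cd_{[m]}(w)^{1/2}$. ∎

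**Lemma 3.** The following hold for VE and VEF.

- **(P1)** $|\alpha_m(w)-\alpha_k(w)|^2\lesssim d_{[m]}(w)$ for $|k-m|\le1$.
- **(P2)** On each of the spaces $X=V$ and $X=\widetilde W$ there are linear maps $\Theta_m:X\to X$, translates of one another, with $\sum_m\Theta_m=I$. The function $\Theta_mw$ is supported near $Y_m$, depends only on $w$ near $Y_m$, and satisfies
$$\alpha_k(\Theta_mw)=\delta_{km}\alpha_m(w),\qquad d(\Theta_mw)\lesssim\|w\|_{[m]}^2 .$$
- **(P3)** There is a projection $E_1$ of $\widetilde W$ onto $V$ that commutes with translations. The values of $E_1w$ in $Y_m$ depend only on $w$ near $Y_m$, and
$$\alpha_m(E_1w)=\alpha_m(w),\qquad d_m(E_1w)\lesssim d_{[m]}(w).$$

*Proof.* By (A1) and the Poincaré inequality, the squared $H^1$ norm of $u_0-\alpha_m(w)$ near $Y_m$ is $\lesssim d_{[m]}(w)$. This gives (P1).

For (P3), let $b_i$ be the mean of $z_{i0}$ over $F_{i0}$, and define
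$$(E_1w)_0=u_0,\qquad (E_1w)_i=u_i-b_i\quad(i\ge1).\tag{4}$$
The mean of $[E_1w]_{i0}$ equals that of $[u]_{i0}-z_{i0}$. Hence every component of $E_1w-\alpha_m(w)$ has squared $H^1$ norm $\lesssim d_{[m]}(w)$ near $Y_m$, and the trace theorem gives (P3). In particular, the broken $H^1$ norm of any $v\in V$ near $Y_m$ is $\lesssim\|v\|_{[m]}$.

For (P2), choose a smooth, compactly supported $\eta\ge0$ with $\sum_m\eta(\cdot-m)=1$ and $\eta=1$ in a neighborhood of $F_*$. On $V$, let $\Theta_m^Vu$ equal $I^h(\eta(\cdot-m)u_0)$ in $\Omega_0$, $u_i$ in the myocytes of $Y_m$, and zero in all other myocytes. Multiplication by $\eta$ followed by interpolation is $H^1$-stable on finite element functions, so (P2) holds on $V$.

Every $w\in\widetilde W$ splits as $\iota u+(0,y)$, orthogonally for each $d_m$. Put $\Theta_mw=\iota\Theta_m^Vu+(0,y^{(m)})$, where $y^{(m)}$ is the restriction of $y$ to the faces assigned to $Y_m$. The second term has energy at most $d_m(w)$. If $a_i$ is the mean of $u_i$ over $F_{i0}$, the first part of Lemma 2 gives
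$$d(\iota\Theta_m^Vu)\lesssim\|w\|_{[m]}^2+\sum_{\Omega_i\subset Y_m}q|a_i|^2 .$$
Since $|a_i|\lesssim|j_i|+\|w\|_{[m]}$, the second part of Lemma 2 completes the proof. ∎

For a sequence $\beta=(\beta_m)$ we write $\beta w=\sum_m\beta_m\Theta_mw$, using the maps of the space under consideration. Suppose that $|\beta_k-\beta_m|\le\delta|k-m|$. Then $\beta w=\beta_mw+\sum_k(\beta_k-\beta_m)\Theta_kw$ yields
$$\alpha_m(\beta w)=\beta_m\alpha_m(w),\qquad d_m(\beta w)^{1/2}\le|\beta_m|\,d_m(w)^{1/2}+C\delta\|w\|_{[m]}.\tag{5}$$

From now on we allow complex functions, which changes no operator norm. Let $X(\theta)$ be the finite-dimensional space of $w\in X$ with $w(\cdot+m)=e^{\mathrm i\theta\cdot m}w$, normed by $\|\cdot\|_0$. Define
$$\mu(\theta)=\min\{d_0(v):v\in V(\theta),\ \alpha_0(v)=1\},$$
with minimizer $\phi_\theta$. Define $\widetilde\mu$ and $\widetilde\phi_\theta$ in the same way on $\widetilde W(\theta)$.

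**Lemma 4.** We have $\xi^TA\xi\sim|\xi|^2$. For $|\theta|\le\theta_0$, with $\theta_0>0$ independent of $h$,
$$\mu(\theta)=\theta^TA\theta+O(|\theta|^4),\qquad\|\phi_\theta-1-\mathrm i\chi_\theta\|_{[0]}\lesssim|\theta|^2 .$$
The same holds for $\widetilde A,\widetilde\mu,\widetilde\phi_\theta,\widetilde\chi_\theta$. In particular, $\Lambda\lesssim1$.

*Proof.* We treat both spaces at once and omit the tildes. The lower bound on $A$ follows from (P1), and the upper bound from the test function $\xi\cdot x$.

Let $J_\theta=\sum_me^{\mathrm i\theta\cdot m}\Theta_m$. The maps $J_\theta:X(0)\to X(\theta)$ and $J_{-\theta}:X(\theta)\to X(0)$ preserve $\alpha_0$ and satisfy $\|J_{\pm\theta}w-w\|_0\lesssim|\theta|\|w\|_0$. For small $\theta$ both are injective, so $J_\theta$ is bijective.

The form $B_\theta(w,w')=d_0(J_\theta w,J_\theta w')$ on $X(0)$ is a trigonometric polynomial in $\theta$ of fixed degree. By (P2), its coefficients are bounded in $\|\cdot\|_0$. On $\ker\alpha_0$, the form $B_0$ is the inner product of this norm. We have $\phi_\theta=J_\theta(1+\psi_\theta)$, where $\psi_\theta\in\ker\alpha_0$ solves
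$$B_\theta(1+\psi_\theta,w')=0\qquad\text{for all }w'\in X(0)\cap\ker\alpha_0 .$$
By a Neumann series, $\psi_\theta$ and $\mu(\theta)$ are smooth for $|\theta|\le\theta_0$, with derivatives up to order four bounded independently of $h$.

Since $\psi_0=0$, Taylor expansion gives $\phi_\theta=1+\mathrm i\chi'+O(|\theta|^2)$ in $\|\cdot\|_{[0]}$. Here $\chi'$ is $\sum_m(\theta\cdot m)\Theta_m1$ plus a periodic function, so it has slope $\theta$, and $\alpha_0(\chi')=0$. The first-order terms of the equation for $\psi_\theta$ give $d_0(\chi',w')=0$ for all periodic $w'$. Hence $\chi'=\chi_\theta$, and
$$\mu(\theta)=d_0(\phi_\theta-1)=\theta^TA\theta+O(|\theta|^3).$$
Complex conjugation shows that $\mu$ is even, so its cubic Taylor terms vanish. ∎

By minimality, $d_0(v',\phi_\theta)=\mu(\theta)\alpha_0(v')$ for $v'\in V(\theta)$. Let $v\in V$ have bounded support. Taking $v'=\sum_me^{-\mathrm i\theta\cdot m}v(\cdot+m)$, we obtain
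$$d(v,\phi_\theta)=\mu(\theta)\sum_me^{-\mathrm i\theta\cdot m}\alpha_m(v).\tag{6}$$

## 4 Optimal Bounds for the Jump Operator

### 4.1 Primal-Preserving Scalings

For a vector $y$ of primal values, let
$$\widehat s(y)=\min\{d(v):v\in V,\ \Pi v=y\},\qquad\widetilde s(y)=\min\{d(w):w\in\widetilde W,\ \Pi w=y\}.$$
The second form is that of the BDDC coarse matrix. Let $\Lambda_\Pi$ be the maximum of $\widehat s(y)/\widetilde s(y)$ over nonconstant $y$.

**Lemma 5.** The minimum of $\kappa(E)$ over all primal-preserving scalings, of any range, is $\Lambda_\Pi$.

*Proof.* Let $v_y$ and $w_y$ be the two minimizers. If $E$ is primal-preserving, then $d(Ew_y)\ge\widehat s(y)$, so $\kappa(E)\ge\Lambda_\Pi$.

Conversely, let $P$ be the orthogonal projection onto $V^\Delta=V\cap\ker\Pi$, and put $E(u,z)=u+P(0,z)$. Then $w-Ew$ is orthogonal to $V^\Delta\supset V_I$, so $E$ is a primal-preserving scaling. Write $w=w_y+w'$ with $\Pi w'=0$. The function $Ew_y$ has primal values $y$ and is orthogonal to $V^\Delta$, so it equals $v_y$. Also $Ew'=Pw'$. Therefore
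$$d(Ew)=\widehat s(y)+d(Pw')\le\Lambda_\Pi\big(\widetilde s(y)+d(w')\big)=\Lambda_\Pi\,d(w).\qquad∎$$

**Theorem 1.** On a periodic tissue as in Section 2, the smallest condition number of a primal-preserving scaling satisfies
$$\Lambda_\Pi\sim1\quad\text{for VEF},\qquad\Lambda_\Pi\sim\frac{H/h}{1+\log(H/h)}\quad\text{for VE}.$$
The constants are independent of $h$ and $n$, but may depend on the physical parameters.

*Proof.* For VEF we have $b_i=0$ in (4), so $E_1$ preserves the primal values and (P3) gives the claim.

*Upper bound for VE.* Let $\varphi_i$ equal $I^h\varphi$ in $\Omega_i$ and zero elsewhere. The function $v=E_1w+\sum_ib_i\varphi_i$ agrees with $u$ on all edges, so $\Pi v=\Pi w$. The difference $j_i-b_i$ is the mean of $[u]_{i0}-z_{i0}$, so Lemma 2 gives $h\sum_i|b_i|^2\lesssim d(w)$. By (P3) and (3), $d(v)\lesssim(hL)^{-1}d(w)$.

*Lower bound for VE.* Let $u$ equal one in a myocyte $\Omega_i$ and zero elsewhere, and let $y=\Pi u$. By Lemma 2, $\widetilde s(y)\le d(\iota u)\lesssim h$. If $v\in V$ and $\Pi v=y$, then $[v]_{i0}$ has mean one on an edge of $F_{i0}$. Its mean over $F_{i0}$ is $O(d(v)^{1/2})$. Applying (2) to $v_i$ and $v_0$ gives $1\lesssim L\,d(v)$. Hence $\widehat s(y)\gtrsim1/L$. ∎

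**Remark 1.** The lower bound involves only one myocyte and its neighbors. It holds on any fixed polyhedral tissue satisfying (A3), including one with two convex cells. It contradicts the bound $C(1+\log(H/h))^2$ stated for VE in [1], and is consistent with the nearly linear growth reported there. The proof in [1] estimates the $H^{1/2}$ seminorm of a duplicated trace by the energy of the substructure holding it, but that energy controls the trace only in $L^2$. The corresponding estimate in [2] contains a term proportional to $1/(C_mh)$.

**Remark 2.** On periodic tissue, the lower bound for VE also holds for the interface condition number. The quadratic form of $M$ at $v$ is $\min\{d(w):Ew=v\}\ge\widetilde s(\Pi v)$. Testing with the discrete harmonic function $v_y$ shows that the smallest interface eigenvalue is at most $\widehat s(y)/\widetilde s(y)$. Take $y=\Pi I^h(\zeta\varphi)$, where $\zeta$ is a smooth bump equal to one on $Y_0$. Then $\widehat s(y)\lesssim1/L$ by (3). The extracellular edge averages are one in $Y_0$ and zero a few cubes away, so $\widetilde s(y)\gtrsim1/L$ by (2) and (P1). The smallest eigenvalue is therefore bounded.

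### 4.2 Scalings of Bounded Range

A scaling of bounded range may change the primal values, but it can hardly change the amplitude of a long wave. Such a wave has energy governed by $\widetilde A$ before averaging and by $A$ afterwards. The next lemma makes this precise.

**Lemma 6.** Consider a finite tissue on which $d$ vanishes only for constants, and which coincides with the tissue of Section 2 on a block of $n^3$ cubes. Every scaling of range $R\ge1$ satisfies
$$\kappa(E)\ge\Lambda-C\sqrt{R/n}.$$

*Proof.* Since $\Lambda\lesssim1$, we may assume that $\kappa=\kappa(E)\le\Lambda$, that $R$ exceeds a large constant, and that $R/n$ is below a small constant. Center the block at the origin.

*Step 1: the scaling nearly preserves the values $\alpha_m$.* We claim that
$$\sum_{|m|\le n/3}|\alpha_m(Ew-w)|^2\lesssim R^2d(w)\qquad\text{for all }w\in\widetilde W.\tag{7}$$
Fix $k$ with $|k|\le n/3$. Let $\beta_m$ equal one for $|m-k|\le3R$ and decrease linearly to zero at $|m-k|=4R$. Let $a$ be the mean of $\alpha_m(w)$ over $|m-k|\le6R$, and put $w'=\beta(w-a)$. By (5), the discrete Poincaré inequality and (P1),
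$$d(w')\lesssim\sum_{|m-k|\le7R}d_m(w).$$
We have $w'=w-a$ in the cubes with $|m-k|\le2R$, and $w'=0$ in those with $|m-k|\ge5R$. Since $E$ has range $R$ and fixes constants, $\alpha_m(Ew'-w')$ equals $\alpha_m(Ew-w)$ for $|m-k|\le R$ and vanishes for $|m-k|\ge6R$. The discrete Friedrichs inequality and (P1) give
$$\sum_{|m-k|\le R}|\alpha_m(Ew-w)|^2\lesssim R^2d(Ew'-w')\lesssim R^2d(w').$$
Summing over a grid of centers $k$ with spacing $R$ proves (7).

*Step 2: a wave packet.* Let $\xi$ be a unit vector with $\xi^TA\xi=\Lambda\,\xi^T\widetilde A\xi$. Put
$$t=(Rn)^{-1/2},\qquad\theta=t\xi,\qquad\gamma_m=\max\{0,1-4|m|/n\},\qquad N^2=\sum_m\gamma_m^2\sim n^3 .$$
We abbreviate $\mu=\mu(\theta)$ and $\widetilde\mu=\widetilde\mu(\theta)$. For $w=\gamma\widetilde\phi_\theta$, (5) and Lemma 4 give
$$d(w)^{1/2}\le N(\widetilde\mu^{1/2}+C/n)\lesssim Nt .$$
Let $v=Ew$. By (7), for $|m|\le n/3$ we have $\alpha_m(v)=\gamma_me^{\mathrm i\theta\cdot m}+\epsilon_m$ with $\|\epsilon\|_{\ell^2}\lesssim RtN$. In particular, $\sum_{|m|\le n/3}\|v\|_m\lesssim N^2$.

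We apply (6) to $\gamma v\in V$, and then use the Cauchy–Schwarz inequality and (5):
$$\mu N^2(1-CRt)\le|d(\gamma v,\phi_\theta)|\le\mu^{1/2}\sum_md_m(\gamma v)^{1/2}\le\mu^{1/2}\big(N\,d(v)^{1/2}+CN^2/n\big).$$
Inserting $d(v)\le\kappa\,d(w)$ and dividing by $N^2(\mu\widetilde\mu)^{1/2}$ yields
$$\sqrt\kappa\ge(\mu/\widetilde\mu)^{1/2}-CRt-C/(nt).$$
Finally, $\mu/\widetilde\mu=\Lambda+O(t^2)$ by Lemma 4, and $Rt=1/(nt)=\sqrt{R/n}$. ∎

We now show that long waves are the only obstruction.

**Lemma 7.** There is a constant $R_0$ such that, on a periodic tissue and for every $R\ge R_0$, some scaling of range $R$ satisfies
$$\kappa(E)\le\max\{\Lambda,\ 1+C/R^2\}.$$

*Proof.* *Step 1: matching the correctors.* For $w\in\widetilde W$, let $\rho_m\in V(0)$ be the solution with $\alpha_0(\rho_m)=0$ of
$$d_0(\rho_m,v)=d_m(w-E_1w,v)\qquad\text{for all }v\in V(0).$$
Define $E_2w=E_1w+\sum_m\Theta_m\rho_m$, with the maps $\Theta_m$ of $V$. We have $\rho_m=0$ for $w\in V$, and in general $\|\rho_m\|_0^2\le d_m(w-E_1w)\lesssim d_{[m]}(w)$. Hence $E_2$ has all the properties in (P3).

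For $w=\widetilde\chi_\xi$, the function $w-E_1w$ is periodic, so $\rho_m=\rho$ does not depend on $m$. Then $E_2w=E_1w+\rho$ has slope $\xi$ and $\alpha_0(E_2w)=0$. Moreover, $d_0(E_2w,v)=d_0(w,v)=0$ for all $v\in V(0)$. Thus $E_2\widetilde\chi_\xi=\chi_\xi$, and Lemma 4 gives
$$\|E_2\widetilde\phi_\theta-\phi_\theta\|_0\lesssim|\theta|^2\qquad(|\theta|\le\theta_0).\tag{8}$$

*Step 2: a splitting with the sharp constant.* We claim that for every $w$ there are $g,s\in V$ with
$$E_2w=g+s,\qquad\Lambda^{-1}d(g)+c\sum_m\|s\|_m^2\le d(w).\tag{9}$$
The space $\widetilde W$ is the sum of the spaces $\widetilde W(\theta)$ with $\theta\in\frac{2\pi}n\mathbb Z^3\cap(-\pi,\pi]^3$. These are orthogonal for $d$ and for $\sum_m\|\cdot\|_m^2$, and $E_2$ maps $\widetilde W(\theta)$ into $V(\theta)$. It therefore suffices to treat $w\in\widetilde W(\theta)$ on one cube.

By Lemma 4, there is $C_1$ such that $\mu\le\Lambda\widetilde\mu\,(1+C_1|\theta|^2)$ and $\widetilde\mu\gtrsim|\theta|^2$ for small $\theta$. Put $C_2=C_1+1$. Choose $\theta_1\le\theta_0$ so that these bounds hold for $|\theta|\le\theta_1$ and $C_2\theta_1^2\le1$.

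If $|\theta|>\theta_1$, then (P1) gives $|\alpha_0(w)|^2\lesssim d_0(w)$, and we take $g=0$.

If $|\theta|\le\theta_1$, write $w=a\widetilde\phi_\theta+w'$ with $a=\alpha_0(w)$. Then $\alpha_0(w')=0$ and $d_0(w)=|a|^2\widetilde\mu+d_0(w')$. Take $g=a(1-C_2|\theta|^2)\phi_\theta$. By the choice of $C_2$,
$$\Lambda^{-1}d_0(g)\le|a|^2\widetilde\mu\,(1-|\theta|^2).$$
The remainder is $s=a(E_2\widetilde\phi_\theta-\phi_\theta)+aC_2|\theta|^2\phi_\theta+E_2w'$. By (8),
$$\|s\|_0^2\lesssim|a|^2|\theta|^4+d_0(w')\lesssim|a|^2\widetilde\mu\,|\theta|^2+d_0(w').$$
Adding a small multiple of this estimate to the previous one proves (9).

*Step 3: local smoothing.* Let $P_m$ be the orthogonal projection of $\widetilde W$ onto the local space $\Theta_mV\subset V$, and let $T=\sum_mP_m$. The function $P_mw$ depends only on $w$ near $Y_m$. By finite overlap, $T$ is self-adjoint on $V$ with spectrum in $[0,t_0]$ for a constant $t_0$. For $v,s\in V$, (P2) gives
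$$|d(v,s)|\le\sum_m|d(P_mv,\Theta_ms)|\lesssim d(Tv,v)^{1/2}\Big(\sum_m\|s\|_m^2\Big)^{1/2}.$$
With (9) and the Cauchy–Schwarz inequality, this yields
$$|d(v,E_2w)|^2\le\big(\Lambda\,d(v)+C_3\,d(Tv,v)\big)\,d(w).$$
By (1), the operator $G_2=E_2-E_\perp$ therefore satisfies $G_2G_2^*\le(\Lambda-1)I+C_3T$.

Let $p(t)=1-t\,p_1(t)$ be a real polynomial of degree $\nu\ge1$, and put
$$E_3=E_2+p_1(T)\,T\,(I-E_2).$$
This is a projection onto $V$ of range $O(\nu)$. Since $T=TE_\perp$, we have $E_3-E_\perp=p(T)G_2$. Hence
$$\|E_3\|^2\le1+\max_{0\le t\le t_0}p(t)^2(\Lambda-1+C_3t).\tag{10}$$

*Step 4: the polynomial.* With $t=t_0\sin^2\vartheta$ and $0\le\vartheta\le\pi/2$, take
$$p(t)=\frac1{2\nu+1}\sum_{|j|\le\nu}\cos2j\vartheta=\frac{\sin(2\nu+1)\vartheta}{y},\qquad y=(2\nu+1)\sin\vartheta .$$
If $y\ge2$, then $p^2\le y^{-2}$. If $y<2$, then $(2\nu+1)\vartheta<\pi$, and the inequality $\cos x\le1-2x^2/\pi^2$ on $[-\pi,\pi]$ gives $0\le p\le1-cy^2$. In both cases $p(t)^2\le(1+c\nu^2t)^{-1}$.

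By (10), $\|E_3\|^2\le1+\max\{\Lambda-1,\ C_3/(c\nu^2)\}$. We choose $\nu\sim R$ so that $E_3$ has range $R$, and apply Lemma 1. ∎

Lemmas 6 and 7 together give the main result.

**Theorem 2.** Consider a periodic tissue of $n^3$ cubes as in Section 2, with the primal space VE or VEF. Let $\kappa_{\rm opt}(n,R)$ be the infimum of $\kappa(M^{-1}K)$ over all scalings of range $R$. There are constants $C$ and $R_0$, independent of $h$ and $n$, such that for $R\ge R_0$
$$\Lambda-C\sqrt{R/n}\ \le\ \kappa_{\rm opt}(n,R)\ \le\ \max\{\Lambda,\ 1+C/R^2\}.\tag{11}$$
In particular, if $\Lambda>1$, $R\ge R_0$ and $R^2\ge C/(\Lambda-1)$, then
$$\lim_{n\to\infty}\kappa_{\rm opt}(n,R)=\lambda_{\max}(\widetilde A^{-1}A).$$
The lower bound in (11) also holds for the tissues of Lemma 6, such as a block with insulating boundary.

## 5 Study of Repetitive Geometries

### 5.1 The Reduced Primal Space and the Bidomain Tensors

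In this subsection, minima are taken over piecewise $H^1$ functions of slope $\xi$, and sums extend over one period. The Bidomain conductivity tensors [17, 18] are
$$\xi^TD_{\rm ext}\xi=\min\ \sigma_0|u_0|_{H^1(\omega)}^2,$$
$$\xi^TD_{\rm int}\xi=\min\Big(\sum_{i\ge1}\sigma_i|u_i|_{H^1(\Omega_i)}^2+\sum_{\text{gap junctions}}g_{ij}\|[u]_{ij}\|_{L^2(F_{ij})}^2\Big).$$
By (A1), $D_{\rm ext}$ is positive definite. The tensor of the whole tissue is given by $\xi^TD\xi=\min\tau^{-1}d_0(u)$.

**Theorem 3.** For VE, with the extracellular space as one substructure,
$$\lim_{h\to0}\Lambda=\lambda_{\max}(D_{\rm ext}^{-1}D)=1+\lambda_{\max}(D_{\rm ext}^{-1}D_{\rm int})+\varepsilon,\qquad0\le\varepsilon\le C'\,C_m/\tau,$$
where $C'$ is independent of $C_m$ and $\tau$. For explicit gap junction currents ($g_{ij}=0$), $D_{\rm int}=0$.

*Proof.* Density of the finite element spaces gives $A\to\tau D$. Dropping all terms except the extracellular one gives $\widetilde A\ge\tau D_{\rm ext}$.

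For the converse, take a Lipschitz function on $F_{ij}$, interpolate it, and set its nodal values on the edges to zero. The result lies in $Z_{ij}$, at $L^2$ distance $O(h^{1/2})$ from the function. Hence $Q_{ij}\to0$ strongly on $L^2(F_{ij})$.

Now let $u^h\in V$ have slope $\xi$, equal $\xi\cdot m$ in the myocytes of $Y_m$, and converge in $H^1(\omega)$ to the extracellular minimizer. Its jumps converge in $L^2$, so $Q_{ij}[u^h]_{ij}\to0$. Thus $d_0(\iota u^h)\to\tau\,\xi^TD_{\rm ext}\xi$, which proves $\widetilde A\to\tau D_{\rm ext}$ and the first equality.

The functional $\tau^{-1}d_0$ is the sum of the two Bidomain functionals and of $C_m/\tau$ times the squared $L^2$ norms of all jumps. Dropping the last term, or inserting the two Bidomain minimizers, gives
$$0\le D-D_{\rm ext}-D_{\rm int}\le C''(C_m/\tau)I,$$
with $C''$ independent of $C_m$ and $\tau$. This bounds $\varepsilon$. If $g_{ij}=0$, piecewise constants show that $D_{\rm int}=0$. ∎

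Under refinement, the edge constraints thus transmit none of the intracellular conductivity, and no scaling of bounded range can restore it.

**Example.** Let the myocyte be the prism $(0,1)\times\Sigma$, where $\Sigma$ is a convex polygon of area $f$ in the interior of the unit square, and treat the gap junctions implicitly. Then $e_1$ is an eigenvector of $D_{\rm ext}$ with eigenvalue $(1-f)\sigma_0$. Cytoplasm and junction act in series, so $D_{\rm int}=f\sigma_1(1+\sigma_1R_g)^{-1}e_1e_1^T$. Restoring the cell length $H$, we obtain
$$\lim_{h\to0}\Lambda=1+\frac f{1-f}\cdot\frac{\sigma_1}{\sigma_0\,(1+\sigma_1R_g/H)}+\varepsilon .$$
The leading term is large for densely packed, well-coupled cells.

### 5.2 Primal Spaces without Loss

**Corollary 1.** $\Lambda=1$ if and only if $[\chi_\xi]_{ij}$ is $L^2$-orthogonal to $Z_{ij}$ for all $\xi$ and all faces. Suppose that VEF is enlarged on every face by the three averages with weights $[\chi_{e_k}]_{ij}$, $k=1,2,3$. Then on periodic tissue $\kappa_{\rm opt}(n,R)\le1+C/R^2$ for $R\ge R_0$, uniformly in $h$ and $n$.

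*Proof.* Since $\widetilde A\le A$, we have $\Lambda=1$ exactly when every $\chi_\xi$ also minimizes $d_0$ in $\widetilde W$. This means that its first variation in $z$ vanishes, which is the stated orthogonality.

The additional constraints enforce this orthogonality. They keep $Q_{ij}1=1$, which is the only property of VEF used in Lemmas 2 and 3. Hence Lemma 7 applies. ∎

### 5.3 Subdivided Extracellular Space

In the computations of [1], the extracellular space is itself decomposed. Let the pieces $\omega+m$ now be separate substructures, each with its own copy of $u_0$. The space $\widetilde W$ requires all copies of a potential to share their primal values. We let $d_m$ be the energy of the substructures in $Y_m$, and evaluate $\alpha_m$ on the copy held by $\omega+m$. The space $V$ and the matrix $A$ are unchanged.

**Theorem 4.** Assume that the meshes match and that (A3) also holds for the faces between extracellular pieces. Then Theorem 2 remains valid, with constants that may depend on $h$. With constants independent of $h$,
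$$\Lambda\sim1\quad\text{for VEF},\qquad\Lambda\sim1+\log(H/h)\quad\text{for VE}.$$

*Proof.* Lemmas 4, 6 and 7 use the structure of $\widetilde W$ only through (P1)–(P3), which we verify for fixed $h$.

Choose, periodically, one interior node on each edge and face, away from the discs $F_*+m$. Identify the copies at vertices. Then solve each average constraint for the value of one copy at the chosen node, edges first. The remaining nodal values are free coordinates on $\widetilde W$, with locally supported basis functions.

Assign each coordinate periodically to a closed cube containing its node, and let $\Theta_m$ retain the coordinates of $Y_m$. On $V$, do the same with the nodal coordinates. Let $E_1$ select one copy at each node, periodically, taking that of $\omega+m$ around $F_*+m$.

If $d_{[m]}(w)=0$, each substructure near $Y_m$ holds a single constant, and these constants agree by (A3). The inequalities in (P1)–(P3) now follow from finite dimensionality.

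It remains to estimate $\widetilde A$. If $w$ has slope $\xi$, the constraints between $\omega$ and $\omega+e_k$ express $\xi_k$ as a difference of two averages of the potential in $\omega$. These can be taken as face averages for VEF and as edge averages for VE. The trace inequality gives $\widetilde A\gtrsim I$ in the first case, and (2) gives $\widetilde A\gtrsim I/L$ in the second.

For VE, let every substructure in $Y_m$ hold the nodal values of $\xi\cdot m+\varphi(x)\,\xi\cdot(x-m)$, where $\varphi$ now refers to all edges of the new decomposition. This function has slope $\xi$. It equals $\xi\cdot x$ on all edges, so it lies in $\widetilde W$. Its face terms vanish, and (3) gives $\widetilde A\lesssim I/L$. Since $A\sim I$, the claims follow. ∎

## 6 Conclusion

For large periodic EMI tissue, the best BDDC condition number that local scalings can reach is the ratio of two effective conductivities, both computable on a single period. With vertex and edge constraints, every scaling that preserves the primal values deteriorates almost linearly in $H/h$. Allowing the primal values to change reduces this to a constant when the extracellular space is one substructure, and to a single logarithm when it is subdivided.

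The constants in our estimates depend on the physical parameters, and the matching upper bound is proved for periodic boundary conditions only. The optimal scaling requires additional local solves, and we have not tested its cost numerically. Extending the upper bound to insulating boundaries and to irregular tissue remains open.
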